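# The price of dependence in volatility estimation for (auto-)regressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the variance function in the model $Y_i=b(X_i)+\sigma(X_i)\varepsilon_{i+1}$, where $b$ and $\sigma^2$ have Hölder smoothness $\alpha$ and $\beta$. The noise is a martingale difference, and the observations are stationary and geometrically mixing, with mixing time $\tau=n^t$. We determine the minimax exponent for all $\alpha$, $\beta$ and $t$. A rough mean can be estimated with the same exponent whatever the mixing time, but the exponent of the volatility goes through as many as five regimes. It starts from its value for independent data and ends at the value claimed by Hall and Carroll, which is known to be wrong for a fixed design. In particular, the unknown mean leaves the exponent unchanged if and only if
$$\alpha\ge\min\Big\{\frac{\beta}{(1-t)(4\beta+2)},\ \frac{\beta}{2\beta+2}\Big\}.$$
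The upper bound is reached, up to logarithms, by an estimator that uses neither $\alpha$ nor $\tau$. The lower bound holds for regressions with i.i.d. Gaussian noise, and for first order autoregressions with martingale difference noise.

**Keywords.** Variance estimation, Autoregression, Mixing time, Minimax rate, Adaptive estimation.

*Mathematics Subject Classification.* Primary 62G08, Secondary 62M10, 62C20.

## 1 Introduction

### 1.1 Presentation of the problem

We observe real pairs $(X_i,Y_i)$, $1\le i\le n$, such that
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_{i+1},\tag{1.1}$$
where $\varepsilon_{i+1}$ is centered with unit variance given the past. Later regressors may depend on $\varepsilon_{i+1}$, as they do in the autoregression $Y_i=X_{i+1}$. Errors are measured in the empirical norm
$$\|f\|_n^2=\frac1n\sum_{i=1}^n f^2(X_i)\mathbf 1_{[0,1)}(X_i).$$

Comte and Rozenholc (2002) studied when $\sigma^2$ can be estimated as well as if $b$ were known. They obtained the risk $n^{-2\beta/(2\beta+1)}$ under geometric mixing and the condition $\alpha\ge2\beta+1/2$. In such results the speed of mixing is absorbed into constants. For a persistent series, however, the size of the mixing time $\tau$ relative to $n$ is precisely what matters.

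Two rules of thumb compete here. According to the first, dependence is harmless when the noise is a martingale difference. According to the second, $n$ should be replaced by $n/\tau$. We show that neither describes the volatility, and we find the exact exponent.

The difficulty can be seen on a Gaussian recursion. Let $\sigma$ be constant, let $u>0$ and $m_0\sim\mathcal N(0,\sigma^2(e^{2u}-1))$, and take independent standard normal errors. Set
$$Y_k=m_k+\sigma\varepsilon_{k+1},\qquad m_{k+1}=e^u\big(m_k-(1-e^{-2u})Y_k\big).\tag{1.2}$$
Then $m_1$ is uncorrelated with $Y_0$ and has the variance of $m_0$. By induction, $m_k$ is independent of $(Y_0,\dots,Y_{k-1})$, and
$$Y_0,Y_1,\dots\ \text{ are i.i.d. }\mathcal N(0,\sigma^2e^{2u}).\tag{1.3}$$
Thus a mean of size $\sqrt u$, which moves very slowly, is exactly confounded with an increase of order $u$ in the variance. We shall build designs for which $b(X_k)=m_k$, while the $X_k$'s reveal nothing about the $m_k$'s.

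To reach an accuracy $\delta$ in spite of this, one has two resources. One may wait until the process has spent a time $1/\delta$ in a small bin, so that $b$ is known there up to $\sqrt\delta$. Or one may compare two visits to the bin that are far enough apart in time to be independent. Our estimator uses both, and our lower bound shows that nothing else improves the exponent.

### 1.2 Some bibliographic remarks

For a fixed design, Hall and Carroll (1989) claimed the minimax risk $n^{-2\beta/(2\beta+1)}+n^{-4\alpha/(2\alpha+1)}$. Wang et al. (2008) showed that the second term should be $n^{-4\alpha}$. For an i.i.d. design, Shen et al. (2020) proved that it becomes $n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$. Theirs is the closest earlier result, and it gives our exponent at $t=0$. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance under rough multivariate i.i.d. designs. For time series, upper bounds are due to Härdle and Tsybakov (1997), Fan and Yao (1998), Hoffmann (1999) and Comte and Rozenholc (2002). They concern means smooth enough not to affect the rate.

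The role of the mixing time is better understood for the mean. Martingale arguments can remove it from the leading term, see Delattre and Gaïffas (2011) and Ziemann and Tu (2022). Bresler et al. (2020) show that a factor $\tau$ is unavoidable in misspecified linear regression. Feedback from the noise to the regressors also harms linear models with many regressors, see Mikusheva and Sølvsten (2023) and Lin et al. (2023). We know of no earlier minimax result on the joint effect of the mixing time and of the unknown mean on the volatility.

Several of our tools are borrowed. Recursion (1.2) is an all-pass filter, familiar from nonfundamental representations (Lippi and Reichlin, 1994) and from the coding scheme of Schalkwijk and Kailath (1966). To hide its state, we use a multiscale homophonic cipher ending with a one-time pad (Shannon, 1949). Priors that link the design to the regression function appear in Robins et al. (2009), and moment matching under a rough design in Aronow and Lopatto (2026). We combine moment matching with Poissonization as in Wu and Yang (2016). Matched differences are used by Müller et al. (2003), and estimators defined by multiscale constraints by Davies and Kovac (2001).

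Section 2 gives the assumptions and the estimator. The results are stated in Section 3 and proved in Section 4.

## 2 The estimation procedure

### 2.1 The assumptions on the model

For $s>0$ and $d=\lceil s\rceil-1$, let $\mathcal H^s(R)$ be the set of functions on $[0,1]$ such that $\|f^{(j)}\|_\infty\le R$ for $j\le d$ and $|f^{(d)}(x)-f^{(d)}(y)|\le R|x-y|^{s-d}$. We fix $R\ge2$, $K\ge15$ and $0<h_0\le1/100$.

**A1** For some filtration $(\mathcal F_i)$, the variables $X_i$ and $\varepsilon_i$ are $\mathcal F_i$-measurable, and
$$\mathbb E(\varepsilon_{i+1}|\mathcal F_i)=0,\qquad \mathbb E(\varepsilon_{i+1}^2|\mathcal F_i)=1,\qquad \mathbb E(e^{|\varepsilon_{i+1}|}|\mathcal F_i)\le K.$$

**A2** On $[0,1]$, $b\in\mathcal H^\alpha(R)$ and $\sigma^2\in\mathcal H^\beta(R)$.

**A3($t$)** The process $(X_i,Y_i)$ is strictly stationary, and its coefficients of absolute regularity satisfy $\beta_k\le Ke^{-k/\tau}$ with $\tau=n^t$.

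**A4** $\mathbb P(X_1\in I)\ge h_0|I|$ for every interval $I\subset[0,1)$ of length at least $n^{-1/(2\beta+1)}$.

We denote by $\mathcal P_n(t)$ the class of models satisfying these assumptions. The subclass $\mathcal P_n^{G}(t)$ consists of those in which $\varepsilon_{i+1}$ is standard normal and independent of $\mathcal F_i$. The subclass $\mathcal P_n^{AR}(t)$ consists of those in which $Y_i=X_{i+1}$.

**Comment.** Assumption A4 asks that the design be spread out at the scale of the usual bandwidth for $\sigma^2$. It holds when $X_1$ has a density bounded below by $h_0$ on $[0,1]$. Our least favourable designs have gaps at finer scales, as do those of Shen et al. (2020).

### 2.2 First step of the estimation procedure

We first compute a family of local statistics. Let $h$ range over the numbers $2^{-j}$ in $[n^{-2},1]$, and call *bins* the intervals $[kh,(k+1)h)\subset[0,1)$. Let $I$ range over the intervals that are unions of bins of the smallest width. Each statistic has a size $s$, a value $S$ and a probability measure $\nu$ on $I$. Statistics of size zero are discarded.

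*Sequential statistics.* Fix $h$, $I$ and an integer $1\le N\le n$. Keep the $s$ indices $i$ such that $X_i\in I$ and the bin of $X_i$ has been visited at least $N$ times before time $i$. Let $\bar Y_i$ be the mean of the first $N$ responses in this bin, truncated to $[-R,R]$. Set
$$S=\frac1s\sum_i(Y_i-\bar Y_i)^2,\qquad \nu(f)=\frac1s\sum_i f(X_i).$$

*Matched statistics.* Call the first and last $\lfloor n/3\rfloor$ observations the first and last thirds of the sample. In each bin of width $h$, match the $k$-th visit of the first third with the $k$-th visit of the last third, whenever both exist. Keep the $s$ pairs $(i,j)$ with $X_i,X_j\in I$. Set $N=\infty$ and
$$S=\frac1{2s}\sum_{(i,j)}(Y_i-Y_j)^2,\qquad \nu(f)=\frac1{2s}\sum_{(i,j)}\big(f(X_i)+f(X_j)\big).$$

### 2.3 Second step of the estimation procedure

Put $\ell=(\ln n)^7$, and fix a finite subset of $\mathcal H^\beta(R)$ that is a $1/n$-net for the supremum norm. An element $f$ of this net is called *$\gamma$-compatible* if every local statistic satisfies
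$$|S-\nu(f)|\le\ell^3\big(h^\gamma+N^{-1}+s^{-1/2}\big).\tag{2.1}$$
Among the multiples of $1/\lceil\ln n\rceil$ in $[0,1]$, take the largest $\gamma$ for which a compatible element exists. The estimator $\tilde\sigma^2$ is the first such element. If there is none, set $\tilde\sigma^2=0$. The procedure depends only on $\beta$ and $R$.

## 3 The theoretical results

### 3.1 Estimation of the mean

For comparison, we record a standard fact, which needs no assumption on the design.

**Proposition 3.1** *Under A1 and A2 with $\alpha\le1$, the regressogram $\tilde b$ with bin width of order $n^{-1/(2\alpha+1)}$, truncated to $[-R,R]$, satisfies $\mathbb E\|\tilde b-b\|_n^2\le C\ell^2n^{-2\alpha/(2\alpha+1)}$.*

### 3.2 Estimation of $\sigma^2$

Write $a=1/(2\alpha)$ and $c=1/\beta$, and define
$$\rho_*=\operatorname{median}\Big\{\frac{2-t}{2+a+c},\ \frac2{3+a+c},\ \frac{2-t}{1+a+c}\Big\},$$
$$\rho=\min\Big\{\frac1{2+c},\ \max\Big(\frac1{1+a},\ \rho_*\Big)\Big\}.$$

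**Theorem 3.1** *Let $\alpha,\beta>0$ and $0\le t<1$. There is a constant $C$ such that, for $n$ large,*
$$\sup_{\mathcal P_n(t)}\mathbb E\|\tilde\sigma^2-\sigma^2\|_n^2\le(\ln n)^Cn^{-2\rho}.$$
*If only the sequential statistics are used, then under A1 and A2 alone,*
$$\mathbb E\|\tilde\sigma^2-\sigma^2\|_n^2\le(\ln n)^C\big(n^{-2\beta/(2\beta+1)}+n^{-4\alpha/(2\alpha+1)}\big).\tag{3.1}$$

**Theorem 3.2** *Let $\alpha,\beta>0$ and $0\le t<1$, and let $\mathcal P$ be either $\mathcal P_n^G(t)$ or $\mathcal P_n^{AR}(t)$. For every $r>\rho$,*
$$\liminf_{n\to\infty}\ n^{2r}\inf_{\hat\sigma^2}\sup_{\mathcal P}\mathbb E\|\hat\sigma^2-\sigma^2\|_n^2>0,$$
*where the infimum is over all estimators.*

The minimax risk over each of the three classes is therefore $n^{-2\rho+o(1)}$. Comparing the terms in $\rho$ gives the following description.

**Corollary 3.1** *If $\alpha\ge\beta/(2\beta+2)$, the minimax risk is $n^{-2\beta/(2\beta+1)+o(1)}$ for every $t$. Otherwise, set*
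$$t_0=1-\frac a{2+c},\qquad t_1=\frac2{3+a+c},\qquad t_2=2t_1,\qquad t_3=1-\frac c{1+a}.$$
*Then $t_0<t_1<t_2<t_3<1$, and the minimax risk is as follows, up to a factor $n^{o(1)}$. The first range is empty if $t_0<0$.*

| Mixing time $\tau=n^t$ | Minimax risk |
|---|---|
| $t\le t_0$ | $n^{-2\beta/(2\beta+1)}$ |
| $t_0\le t\le t_1$ | $(n/\sqrt\tau)^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ |
| $t_1\le t\le t_2$ | $n^{-8\alpha\beta/(6\alpha\beta+2\alpha+\beta)}$ |
| $t_2\le t\le t_3$ | $(n/\sqrt\tau)^{-8\alpha\beta/(2\alpha\beta+2\alpha+\beta)}$ |
| $t\ge t_3$ | $n^{-4\alpha/(2\alpha+1)}$ |

**Comments.**

**1.** The threshold in the abstract says that either $\alpha\ge\beta/(2\beta+2)$ or $t\le t_0$. As $t$ grows, it moves continuously from the threshold of Wang et al. to that of Hall and Carroll.

**2.** Take $\beta=2$ and $\alpha=1/4$. The risk is $n^{-4/5}$ until $\tau=n^{1/5}$. It then deteriorates to $n^{-8/11}$, where it stays for $n^{4/11}\le\tau\le n^{8/11}$. It deteriorates again, and equals $n^{-2/3}$ from $\tau=n^{5/6}$ on. The mean can be estimated at the rate $n^{-1/3}$ throughout.

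**3.** By (3.1) and Corollary 3.1, the Hall–Carroll exponent is the exact minimax exponent when the design is only assumed to be predetermined.

**4.** At $t=0$, the condition $\alpha\ge\beta/(4\beta+2)$ replaces $\alpha\ge2\beta+1/2$. Comte and Rozenholc's result remains stronger in other respects: it covers Besov balls, needs finitely many moments, adapts to $\beta$ and has no logarithm. Our estimator is also not meant for computation.

**5.** Autoregressions with i.i.d. innovations are covered by Theorem 3.1. We do not claim the lower bound for that smaller class.

## 4 Proofs

Throughout, $n$ is large and constants do not depend on $n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the models considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We intersect polynomially many such events without comment.

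We use three classical results.

* For martingale differences and $p\ge2$, $\|\sum d_j\|_p\le(p-1)(\sum\|d_j\|_p^2)^{1/2}$. This follows from Burkholder (1988) and Minkowski's inequality.
* Any $p$ blocks of observations at mutual distance at least $q$ coincide, outside an event of probability at most $p\beta_q$, with independent blocks having the same marginal laws (Berbee, 1979).
* A sum $\Sigma$ of independent variables in $[0,q]$ satisfies the Chernoff bounds $\mathbb P(\Sigma\le\mathbb E\Sigma/2)\le e^{-\mathbb E\Sigma/(8q)}$ and $\mathbb P(\Sigma\ge2y)\le e^{-y/(3q)}$ for $y\ge\mathbb E\Sigma$.

Note also that $\min(t,r)+\max(t,2r)$ is the median of $t+2r$, $3r$ and $t+r$. Therefore, for $r>0$,
$$r\le\rho_*\iff 2-(a+c)r\ge\min(t,r)+\max(t,2r).\tag{4.1}$$

### 4.1 Proof of Proposition 3.1

Set $\eta_i=(Y_i-b(X_i))\mathbf 1_{[0,1)}(X_i)$ and $\xi_i=\eta_i^2-\sigma^2(X_i)\mathbf 1_{[0,1)}(X_i)$. Given $\mathcal F_i$, both are centered and have $\mathbb L^p$ norm at most $Cp^2$.

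**Lemma 4.1** *Let $w_i\in[-1,1]$ be $\mathcal F_i$-measurable, and let $s$ be the number of $i\le n$ with $w_i\ne0$. Then, w.o.p., $|\sum w_i\eta_i|$ and $|\sum w_i\xi_i|$ are at most $\ell\sqrt s$.*

*Proof.* The successive indices with $w_i\ne0$ are stopping times. The first $k$ corresponding terms, completed by zeros if necessary, are thus martingale differences. Their sum has $\mathbb L^p$ norm at most $Cp^3\sqrt k$. Apply Markov's inequality with $p=\ln^2n$, and a union bound over $k\le n$. $\square$

In a bin of width $h$ with $s$ points, the error of $\tilde b$ is therefore at most $Rh^\alpha+\ell/\sqrt s$. Hence $\|\tilde b-b\|_n^2\le2R^2h^{2\alpha}+2\ell^2/(nh)$ w.o.p. The loss is bounded, and the proposition follows. $\square$

### 4.2 Proof of Theorem 3.1

Replacing $\alpha$ by $\min(\alpha,1/2)$ enlarges the class and changes neither $\rho$ nor the order of (3.1). We may thus assume $a\ge1$. Since the loss is bounded, it suffices to bound it w.o.p.

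**Step 1: the local statistics are accurate.** We show that, w.o.p., all of them satisfy
$$|S-\nu(\sigma^2)|\le C\ell^2\big(h^{2\alpha}+N^{-1}+s^{-1/2}\big).\tag{4.2}$$

For a sequential statistic, put $\Delta_i=b(X_i)-\bar Y_i$. Then
$$(Y_i-\bar Y_i)^2-\sigma^2(X_i)=\xi_i+2\Delta_i\eta_i+\Delta_i^2.$$
Both $\Delta_i$ and the decision to keep $i$ are $\mathcal F_i$-measurable, and $|\Delta_i|\le2R$. Lemma 4.1 controls the sums of the first two terms. Applied to the first $N$ visits to each bin, it also gives $|\Delta_i|\le Rh^\alpha+\ell/\sqrt N$. This proves (4.2), using only A1 and A2.

For a matched statistic, we may suppose the first and last thirds independent, because $Ke^{-n/(3\tau)}$ is negligible. By the tower property, the conditional properties of $\eta_i$ and $\xi_i$ hold for the filtration generated by the observations of one third. They persist when the whole of the other third is added to this filtration. Whether $i$ is kept, and with which partner, is then known as soon as $X_i$ is observed. With $\Delta=b(X_i)-b(X_j)$,
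$$(Y_i-Y_j)^2-\sigma^2(X_i)-\sigma^2(X_j)=\xi_i+\xi_j-2\eta_i\eta_j+2\Delta(\eta_i-\eta_j)+\Delta^2.$$
Here $|\Delta|\le Rh^\alpha$, and $\max_j|\eta_j|\le\ell$ w.o.p. Apply Lemma 4.1 in each third, using the weights $\ell^{-1}\eta_j\mathbf 1\{|\eta_j|\le\ell\}$ for the product term. This gives (4.2).

Let $\gamma_0$ be the largest grid value not exceeding $2\alpha$. Since $h\ge n^{-2}$, we have $h^{2\alpha}\le h^{\gamma_0}\le e^2h^{2\alpha}$. By (4.2), the net point closest to $\sigma^2$ is $\gamma_0$-compatible, and hence so is $\tilde\sigma^2$. The function $g=\tilde\sigma^2-\sigma^2\in\mathcal H^\beta(2R)$ therefore satisfies, for all the statistics used,
$$|\nu(g)|\le C\ell^3\big(h^{2\alpha}+N^{-1}+s^{-1/2}\big).\tag{4.3}$$

**Step 2: proof of (3.1).** Let $\delta=\max(n^{-1/(2+c)},n^{-1/(1+a)})$. Cut $[0,1)$ into dyadic windows of length $H\asymp\delta^c$. On each window, $g$ is within $C\delta$ of a Taylor polynomial $P$, whose degree and Lipschitz constant are bounded.

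Let $\ell^4\delta\le y\le2R$. In each window, take the components of $\{|P|>3y/4\}$ and enlarge them to the grid of Section 2.2. This covers $\{|g|>y\}$ by at most $C/H$ intervals, on each of which $g$ has constant sign and $|g|>y/2$.

Choose $h\asymp(y/\ell^4)^a$ and $N=\lceil\ell^4/y\rceil$. For the sequential statistic on one of these intervals, (4.3) gives
$$y/2\le Cy/\ell+C\ell^3s^{-1/2},$$
so that $s\le C\ell^6/y^2$. Moreover, at most $N/h$ observations are among the first $N$ of their bin. Since $a\ge1$,
$$y^2\,\#\{i:X_i\in[0,1),\ |g(X_i)|>y\}\le\frac{y^2N}h+\frac{C\ell^6}H\le C\ell^8(\delta^{1-a}+\delta^{-c})\le C\ell^8n\delta^2.$$
Summing over $y=2^k\ell^4\delta$ yields $\|g\|_n^2\le\ell^9\delta^2$.

This proves (3.1). It also proves the first assertion of the theorem when $\rho\le1/(1+a)$.

**Step 3: the case $\rho>1/(1+a)$.** Now $a>1+c$ and $\rho\le\rho_*$. Put $\delta=n^{-\rho}\ell^\kappa$, and choose dyadic $h\asymp\delta^a$ and $H\in[\delta^c,2\delta^c)$. Set
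$$N=\lceil1/\delta\rceil,\qquad q=\lceil\tau\ln^2n\rceil,\qquad U=\min\Big\{nH,\ \frac{n^2hH}{\min(N,q)}\Big\}.$$
We claim that, for $\kappa$ large enough,
$$U\ge\ell\max(\delta^{-2},q).\tag{4.4}$$
Increasing $\kappa$ absorbs any power of $\ln n$, so it is enough to compare the powers of $n$. For the second term of $U$, the comparison is (4.1). For the first term, $1-c\rho\ge2\rho$ by the definition of $\rho$. If $t>2\rho$, then (4.1) also gives $1-c\rho\ge t+(1+a)\rho-1>t$. This proves (4.4). We also have $n^{-2}\le h\le H$ and $H\ge n^{-1/(2\beta+1)}$.

**Lemma 4.2** *Under (4.4), w.o.p., every dyadic window $I$ of length $H$ carries a statistic of size at least $\delta^{-2}$, which is either sequential with parameters $(h,N)$ or matched with parameter $h$.*

By this lemma, (4.3) and continuity, the closure of each window contains a point at which $|g|\le C\ell^3\delta$. Given $x\in[0,1]$, choose $\lceil\beta\rceil$ of these points, at mutual distance at least $H$ and within $CH$ of $x$. At these points, the Taylor polynomial of $g$ at $x$ is bounded by $C(\ell^3\delta+H^\beta)$. Lagrange interpolation gives $|g(x)|\le C\ell^3\delta$. This ends the proof of Theorem 3.1. $\square$

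*Proof of Lemma 4.2.* In each of the two thirds, take $p\asymp n/q$ blocks of length $q$, separated by gaps of length $q$. By Berbee's lemma, we may suppose the $2p$ blocks i.i.d. Let $A_Q$ be the number of visits of a given block to the bin $Q\subset I$. By A4, $\mathbb E\sum_QA_Q\ge h_0qH$.

Suppose first that $\mathbb E\sum_Q(A_Q-N)_+\ge h_0qH/2$. The size of the sequential statistic is at least the sum of $\sum_Q(A_Q-N)_+$ over the blocks. By (4.4) and Chernoff's bound, this sum is $\gtrsim nH$ w.o.p., which suffices.

Suppose now the contrary. Call *slots* the pairs $e=(Q,k)$ with $Q\subset I$ and $1\le k\le\min(N,q)$. There are $V=\min(N,q)H/h$ of them. A block *occupies* $(Q,k)$ if $A_Q\ge k$. Let $n_e$ and $n'_e$ be the numbers of blocks occupying $e$ in the two thirds, and let $\pi_e$ be their common mean. Then
$$W:=\sum_e\pi_e=p\,\mathbb E\sum_Q\min(A_Q,N)\gtrsim nH.$$
The first third visits $Q$ at least $\sum_kn_{(Q,k)}$ times, and likewise for the last third. Hence the matched statistic has size at least $\sum_e\min(n_e,n'_e)$.

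The slots with $\pi_e<W/(2V)$ contribute at most $W/2$ to $W$. Thus one of the two sets
$$E_1=\{e:\pi_e\ge\ln^2n\},\qquad E_2=\{e:W/(2V)\le\pi_e<\ln^2n\}$$
contributes at least $W/4$.

If it is $E_1$, then w.o.p. $\min(n_e,n_e')\ge\pi_e/2$ on $E_1$, and the size is at least $W/8$.

If it is $E_2$, then w.o.p. $n_e,n'_e\le2\ln^2n$ on $E_2$. A block occupies at most $q$ slots, so that also $\sum_{E_2}n_e\ge W/8$ w.o.p. The set $E=\{e\in E_2:n_e\ge1\}$ then has at least $W/(16\ln^2n)$ elements, and
$$\sum_{e\in E}\pi_e\ge\frac{W^2}{32V\ln^2n}\gtrsim\frac U{\ln^2n}\ge q\ln^5n.$$
Chernoff's bound, applied conditionally on the blocks of the first third, gives $\sum_En'_e\gtrsim U/\ln^2n$ w.o.p. The number of slots occupied in both thirds is therefore $\gtrsim U/\ln^4n$, and this exceeds $\delta^{-2}$ by (4.4). $\square$

### 4.3 Proof of Theorem 3.2

Steps 1 to 6 deal with $\mathcal P_n^G(t)$, and Step 7 with the autoregression. It suffices to consider $r$ close to $\rho$.

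**Step 1: reduction to tests.** Put $\delta=n^{-r}$, and cut $[0,1)$ into dyadic windows of length $H\asymp\delta^c\ln n$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $\omega\in\{0,1\}^{1/H}$, define
$$\ln\sigma_\omega(x)=\delta\sum_{j=0}^{1/H-1}\omega_j\psi(x/H-j).$$
The $\beta$-Hölder norm of $\sigma_\omega^2-1$ is $O(\delta H^{-\beta})=o(1)$.

We shall build a prior on $\mathcal P_n^G(t)$ under which $\omega$ is uniform, $\sigma=\sigma_\omega$, and the following hold uniformly in $j$.

**(P1)** Every randomized guess of $\omega_j$ based on $(X_i,Y_i)_{0\le i\le n+1}$ is wrong with probability at least $1/2-o(1)$.

**(P2)** With probability tending to one, the number $n_j$ of regressors in the middle half of window $j$ is $\gtrsim nH$.

Given an estimator, let $\hat\omega_j\in\{0,1\}$ make $e^{2\delta\hat\omega_j}$ closest to it, in sum of squares over these $n_j$ points. The triangle inequality gives
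$$\|\hat\sigma^2-\sigma^2_\omega\|_n^2\ge\frac{\delta^2}n\sum_jn_j\mathbf 1\{\hat\omega_j\ne\omega_j\}.$$
Under (P1) and (P2), the Bayes risk is thus $\gtrsim\delta^2$, as required.

If $\rho=1/(2+c)$, take $r<1/c$, $b=0$ and an i.i.d. uniform design. Then (P2) is clear. Changing $\omega_j$ costs a Kullback divergence $O(nH\delta^2)=o(1)$, which gives (P1).

From now on, we assume
$$\max\Big(\frac1{1+a},\rho_*\Big)<r<\frac1{2+c}.$$
In particular $\alpha<1/2$.

**Step 2: choice of the scales.** By (4.1),
$$2-(a+c)r<\min(t,r)+\max(t,2r)\le t+2r.\tag{4.5}$$
Since $(2+c)r<1$, this implies $1-ar<t$. We also have $1-ar<r$.

Fix a small $\epsilon>0$ and an integer $J>1/(\alpha\epsilon)$. Choose a dyadic bin width $h\asymp n^\epsilon\delta^a$, and set
$$T=\min(\tau,n^{1-\epsilon}H),\qquad M=\big\lfloor\min(\tau,1/\delta)^{1/J}\big\rfloor,\qquad N=M^J.$$
For $\epsilon$ small enough,
$$N\le T,\qquad \frac{nh}N\le n^{-2\epsilon},\qquad \frac{n^2hH}{N\max(T,\delta^{-2})}\le n^{-\epsilon}.\tag{4.6}$$
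The first inequality follows from $nH\ge\delta^{-2}$, and the second from $1-ar<\min(t,r)$. The third follows from (4.5) if $T=\tau$, and from the second otherwise.

Let $L$ be the smallest power of two with $LN\ge T\ln^2n$. We group the bins into *sites* of $L$ consecutive bins, and set
$$\lambda=\frac{4nLh}T\le 8\ln^2n\,\frac{nh}N\le n^{-\epsilon}.\tag{4.7}$$
Since $Lh\le\lambda H$, every window is a union of sites. Moreover $h\le1/(n\delta)=o(n^{-1/(2\beta+1)})$.

**Step 3: hiding a path in the design.** The next lemma lets $b(X_k)$ follow a prescribed path, without the $X_k$'s carrying any information about this path.

**Lemma 4.3** *There exist a random function $G$ on $[0,1]$, a set of "regular" paths $(y_0,\dots,y_{N-1})$ with $y_0=0$, and a randomized sequential rule that computes $x_k\in[1/4,3/4]$ from $G$ and $y_0,\dots,y_k$, with the following properties.*

*(i) $G(0)=G(1)=0$. The supremum norm and the $\alpha$-Hölder constant of $G$ are at most $C\sqrt{MN}\,\ell^{J+1}$.*

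*(ii) For each fixed regular path, $G(x_k)=y_k$ for all $k$, and $(x_0,\dots,x_{N-1})$ has a law $\Gamma$ that does not depend on the path.*

*(iii) If $(m_k)$ follows (1.2) with $1\le\sigma\le2$ and $\delta\le u\le3\delta\ln^2n$, then the path $y_k=(m_k-m_0)/\delta$ is regular w.o.p.*

**Step 4: the processes.** Let $Z=\lfloor\ln^2n\rfloor$. Each site receives a weight $v\in[1,2]$ and an integer $z\in[-Z,Z]$. Each bin $Q$ receives a real number $\theta_Q$ and a realization $G_Q$ of $G$. For the moment, these parameters are fixed.

For a bin $Q$ in window $j$, let $\psi_Q$ be the value of $\psi(x/H-j)$ at the midpoint of $Q$. With the integer $z$ of its site, set
$$u_Q=\delta(Z+1+z\psi_Q)\in[\delta,\ 3\delta\ln^2n].$$
Let $\chi$ be the trapezoid that vanishes at $0$ and $1$ and equals $1$ on $[1/4,3/4]$. Identifying $Q$ affinely with $[0,1)$, define on $Q$
$$b=\theta_Q\mathbf 1\{|\theta_Q|\le\ell\sqrt\delta\}\,\chi+\delta G_Q.$$
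These pieces vanish at the ends of the bins. Since $N\le1/\delta$, the $\alpha$-Hölder norm of $b$ is at most
$$Ch^{-\alpha}\sqrt{\delta M}\,\ell^{J+1}\le Cn^{-\alpha\epsilon+1/(2J)}\ell^{J+1}=o(1).$$
Thus A2 holds.

An *episode* is generated as follows. Choose a site with probability proportional to its weight, and a uniform starting bin in this site. Go cyclically through the bins of the site, spending $N$ steps in each.

During the first cycle, on entering $Q$, put $m_0=\theta_Q$. At step $k$ in $Q$, apply the rule of Lemma 4.3, with $G_Q$ and $y_k=(m_k-m_0)/\delta$, to obtain a point $X_k\in Q$. Draw a fresh standard normal error and set
$$Y_k=b(X_k)+\sigma_\omega(X_k)\varepsilon_{k+1},\qquad m_{k+1}=e^{u_Q}\big(m_k-(1-e^{-2u_Q})Y_k\big).$$
After the first cycle, simply take for the regressor the midpoint of the current bin. Given the parameters, the rule that produces the regressors from the past responses does not involve $\omega$.

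To obtain a stationary process, toss an independent coin with success probability $1/T$ at each time $i\in\mathbb Z$. At each success, abandon the current episode and start an independent one.

The errors of this process are i.i.d. Gaussian and A1 holds. If a success occurs among times $1,\dots,k$, the observations from time $k$ on are functions of variables independent of the observations up to time $0$. Hence $\beta_k\le(1-1/T)^k\le e^{-k/\tau}$. Every bin has stationary probability between $h/2$ and $2h$, which gives A4. The process therefore belongs to $\mathcal P_n^G(t)$, whatever the parameters.

Splitting according to whether a success occurs also gives, for any set $I$,
$$\operatorname{Cov}\big(\mathbf 1_I(X_0),\mathbf 1_I(X_k)\big)\le\mathbb P(X_0\in I)(1-1/T)^k.\tag{4.8}$$
Hence $\operatorname{Var}(n_j)\le2T\,\mathbb En_j$. Since $\mathbb En_j\gtrsim nH\ge n^\epsilon T$, (P2) follows.

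**Step 5: the prior.** A site visited twice may reveal its integer $z$. We therefore arrange that the law of $z$ depends on $\omega_j$ at the sites visited once, but not at those visited a few times.

Fix an integer $k_0\ge2$ with $k_0\epsilon>ar$. Since the Gram matrix of the monomials is invertible, there is a polynomial $\varphi$ such that
$$\int_1^2v^k\varphi(v)\,dv=\tfrac32\,\mathbf 1\{k=1\},\qquad0\le k\le k_0.$$
Choose $\kappa>0$ with $(e^\kappa-1)\max_{[1,2]}|\varphi|\le1$. Let $p(z)\propto e^{-\kappa|z|}$ be a probability on $\{-Z,\dots,Z\}$, and put $p(Z+1)=p(-Z)$.

Given $\omega$, the sites are independent. For a site in a window with $\omega_j=o\in\{0,1\}$, the pair $(v,z)$ has density
$$D^{-1}e^{\lambda v}\Big[p(z)+o\,\big(p(z+1)-p(z)\big)\varphi(v)\Big],\qquad D=\int_1^2e^{\lambda v}dv.$$
This is nonnegative by the choice of $\kappa$. It has mass one because the differences $p(z+1)-p(z)$ sum to zero. Given $(v,z)$, the $G_Q$'s are independent copies of $G$ and, independently,
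$$\theta_Q\sim\mathcal N\big(0,\sigma_Q^2(e^{2u_Q}-1)\big),\qquad\text{where }\sigma_Q=e^{o\delta\psi_Q}.$$

**Step 6: proof of (P1).** Consider an auxiliary experiment. Each site produces an independent Poisson number, with mean $\lambda v$, of independent episodes, and the first $LN$ steps of each episode are observed. Given their total number, and put in random order, these episodes are i.i.d. with the law described in Step 4.

The total number has mean at least $4n/T\to\infty$, whereas the times $0,\dots,n+1$ meet $1+\operatorname{Bin}(n+1,1/T)$ episodes. Since $LN\ge T\ln^2n$, w.o.p. none of these times lies beyond the first cycle of its episode. The sample can thus be simulated from the auxiliary experiment, up to an event of probability $o(1)$, by a rule that does not depend on the parameters.

In the auxiliary experiment, the windows are independent. It remains to show that the laws of the data in window $j$ under $o=0$ and $o=1$ are close. We use $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and at most $\|P-P'\|_1$. For probabilities, it is subadditive over products and at most the Kullback divergence.

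First replace $\sigma_\omega$ by the constant $\sigma_Q$ on each bin, keeping the same rule for the design. The expected number of observations in the window is $O(nH\ln^2n)$. By the chain rule, the replacement costs a Kullback divergence of at most
$$CnH\ln^2n\,(\delta h/H)^2\le C(nh)\delta^2\ln^2n\le C\delta\ln^2n=o(1).$$

After this replacement, consider one site. Let $w_k^o(z)$ be the probability that it has the integer $z$ and produces $k$ episodes. The factor $e^{\lambda v}$ of the prior cancels that of the Poisson law. The choice of $\varphi$ then gives
$$w_1^o(z)=\frac{3\lambda}{2D}\,p(z+o),\qquad w_k^0(z)=w_k^1(z)\quad\text{for }k=0,2,3,\dots,k_0.\tag{4.9}$$
Also $\sum_{k'\ge k}\sum_zw^o_{k'}(z)\le(2\lambda)^k$. The squared distance between the two laws of the data of the site is a sum of contributions indexed by $k$. That of $k=0$ is zero.

*One episode.* In each bin, run (1.2) with the parameters $(\sigma_Q,u_Q)$, the initial value $\theta_Q$ and the errors of the episode. These paths are independent of the $G_Q$'s and of the randomization in Lemma 4.3. With overwhelming probability, they are all regular and all $|\theta_Q|\le\ell\sqrt\delta$. On this event, induction on $k$ shows that they are the paths of the episode, with $b(X_k)=m_k$.

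By (1.3) and Lemma 4.3(ii), the law of the episode given $z$ is thus at negligible distance from the following one. The starting bin is uniform. The regressors have law $\Gamma$, independently in each bin. Independently of them, the responses are independent centered Gaussian variables, whose variance in $Q$ is
$$\sigma_Q^2e^{2u_Q}=\exp\big\{2\delta\big(Z+1+(z+o)\psi_Q\big)\big\}.$$
This law depends on $(z,o)$ only through $z+o$. By (4.9), the two mixtures over $z$ differ only by terms of mass at most $p(-Z)\le e^{-\kappa Z}$. The contribution of $k=1$ is negligible.

*Between two and $k_0$ episodes.* The weights are equal, so by convexity we may fix $z$. Revealing the $\theta_Q$'s and the $G_Q$'s can only increase the distance. Given these, neither $b$ nor the rule for the design depends on $o$. The laws of the $\theta_Q$'s contribute a Kullback divergence $O(L\delta^2)$, and each of the $kLN$ responses contributes $O(\delta^2)$. The total contribution of these values of $k$ is at most $C\lambda^2\min(1,LN\delta^2)$.

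*More than $k_0$ episodes.* The contribution is at most $2(2\lambda)^{k_0+1}$.

The window contains $H/(Lh)=4nH/(\lambda T)\le n^{ar}$ sites. Summing over them, and using (4.6) and (4.7), we bound the squared distance by
$$C\frac{nH}T\,\lambda\min(1,LN\delta^2)+Cn^{ar}\lambda^{k_0+1}+o(1)\le C\ln^4n\,\frac{n^2hH}{N\max(T,\delta^{-2})}+o(1)=o(1).$$
This proves (P1), and the theorem for $\mathcal P_n^G(t)$.

**Step 7: the autoregression.** Let the $V_i$'s be independent of everything else and i.i.d., each being the sum of two independent uniform variables on $[0,1]$ and $[-1/2,1/2]$. For every real $y$, the integer $\lfloor y+V_i\rfloor$ is within $3/2$ of $y$. Conditioning on the second uniform variable shows that it has mean $y$ and variance $1/12+1/6=1/4$.

For any of the processes above, including those of Step 1, put
$$X'_{i+1}=X_{i+1}+\lfloor Y_i-X_{i+1}+V_i\rfloor.$$
The fractional part of $X_i'$ is $X_i$. Extending $b$ and $\sigma_\omega$ periodically, we obtain
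$$X'_{i+1}=b(X'_i)+\big(\sigma_\omega^2(X'_i)+1/4\big)^{1/2}\varepsilon'_{i+1},$$
where $\varepsilon'_{i+1}$ is conditionally centered with unit variance, and $|\varepsilon'_{i+1}|\le|\varepsilon_{i+1}|+3/2$. Thus A1 holds, since $2e^2<15$, and so does A2. The mixing coefficients of $(X'_i,X'_{i+1})$ are at most $e^{-(k-2)/\tau}$, which gives A3($t$).

The bin of $X_{i+1}$ is chosen independently of the errors. Given this bin, $Y_i\in[0,1]$ with probability at least $1/3$. When this happens, $X'_{i+1}=X_{i+1}$ with conditional probability at least $1/8$. Every bin therefore has probability at least $h/48$ for $X'_{i+1}$, and A4 follows. For the i.i.d. design, the same argument applies to any interval.

Inequality (4.8) holds for $X'$ with $k-1$ in place of $k$ on the right, so that (P2) remains true. Finally, $(X'_1,\dots,X'_{n+1})$ is a randomized function of $(X_i,Y_i)_{0\le i\le n+1}$, so that (P1) remains true. Step 1, applied to $\hat\sigma^2-1/4$, ends the proof of Theorem 3.2. $\square$

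*Proof of Lemma 4.3.* Put $P=\lceil\ell\sqrt M\rceil$ and $W=P(2P+1)$.

*Digits.* For $0\le j\le J$, cut $\{0,\dots,N-1\}$ into consecutive blocks of level $j$, of length $N_j=M^{J-j}$. Give the value $0$ to the block of level $0$. Consider a block of level $j\ge1$ with first index $k$, whose parent block has value $\bar y$. Its *digit* is
$$d=\big\lfloor(y_k-\bar y)/\sqrt{N_j}\big\rfloor,$$
and its *value* is $\bar y+d\sqrt{N_j}$. Thus $y_k$ exceeds this value by an amount in $[0,\sqrt{N_j})$. At level $J$ the blocks are single indices, and we denote this remainder by $r_k\in[0,1)$.

A path is called *regular* if all its digits lie in $[-P,P]$, and no digit occurs more than $P$ times among the $M$ children of any block.

*The function.* Take a tree of depth $J$ in which each internal node has $W$ children. Label the children of each node with the integers of $[-P,P]$, each used exactly $P$ times, in uniformly random order. Give each leaf a uniform phase in $[0,1)$. All these choices are independent.

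The root is assigned the interval $[0,1]$. The middle half of the interval of a node is called its *core*. The core of an internal node is divided equally among its children, so that an interval of depth $j$ has length $(2W)^{-j}$.

For a node $e$, let $d_e$ be its label and $\chi_e$ the trapezoid $\chi$ transported to its interval. For a leaf, let $\phi_e$ be its phase and $\iota_e$ the increasing affine map sending its core onto $[0,1)$. Define
$$G(x)=\sum_{j=1}^J\sqrt{N_j}\sum_{e\text{ of depth }j}d_e\chi_e(x)+\sum_{\text{leaves }e}2\chi_e(x)\operatorname{dist}\big(\iota_e(x)+\phi_e,\mathbb Z\big).$$
The term of depth $j$ is bounded by $P\sqrt{N_j}$ and has Lipschitz constant at most $4P\sqrt{N_j}(2W)^j$. Since $\alpha\le1/2$ and $W\le CM\ell^2$, its Hölder constant is at most
$$CP\sqrt{N_j}\,(2W)^{j/2}\le C\sqrt{MN}\,\ell^{j+1}.$$
The sum over the leaves obeys the same bound with $j=J$. This proves (i).

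*The rule.* Assign the root to the block of level $0$. When a block of level $j\ge1$ begins, its digit is known. Consider the node assigned to its parent block, and choose uniformly one of the unused children that bear this digit. Once the leaf $e$ of index $k$ is reached, choose $x_k$ in its core so that
$$\iota_e(x_k)=r_k/2-\phi_e\pmod 1.$$
If at some point no suitable child is available, output $1/2$ from then on. This never happens for a regular path, and in that case $G(x_k)=y_k$ by construction.

Fix a regular path, and reveal the choices level by level. The nodes used at a given depth are distinct, and the labels of their children are independent of all that has been revealed. At each of these nodes, the joint law of the labels and of the $M$ choices is invariant under permutations of the children. The choices therefore form a uniform sample without replacement, whatever the digits, and independently from node to node.

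The $N$ leaves used are distinct, so their phases make the $\iota_e(x_k)$ independent and uniform. The law of $(x_k)$ does not depend on the path, which proves (ii).

*Regularity.* Recursion (1.2) can be written $m_{k+1}=e^{-u}m_k-2\sinh(u)\sigma\varepsilon_{k+1}$, and $(m_k)$ is stationary. For $1\le i\le N\le1/\delta$, it follows that
$$\operatorname{Var}(y_{k+i}-y_k)\le Ci\ln^4n,$$
$$\operatorname{Var}(y_{k+i}\mid m_0,\dots,m_k)=\delta^{-2}\sigma^2(e^{2u}-1)(1-e^{-2ui})\ge i.$$

By the first bound, w.o.p. $|y_{k+i}-y_k|\le\sqrt i\,\ln^4n$ for all $k$ and $i$. All digits then have absolute value at most $\sqrt M(\ln^4n+1)+1\le P$.

Next, fix a block of level $j-1$ and a digit. Once this block has begun, the digit corresponds to a known interval of length $\sqrt{N_j}$. By the second bound, after any occurrence of the digit, the conditional probability that it occurs $i$ children later is at most $(2\pi i)^{-1/2}$. The conditional expected number of further occurrences is thus at most $\sqrt M$.

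Markov's inequality, applied at successive stopping times, shows that the digit occurs more than $k\lceil2\sqrt M\rceil$ times with probability at most $2^{-k}$. The probability of more than $P$ occurrences is therefore negligible. A union bound over blocks and digits proves (iii). $\square$
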